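\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{Hardness of Approximating the Linear Closed-Loop Stackelberg Strategy
with Fixed Memory for Linear-Quadratic Leader-Follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well the leader of a linear-quadratic game can design a linear closed-loop strategy with one-step memory. The gains do not depend on the initial state, and the cost is averaged or maximized over unit initial states. If the weights of the two players agree within a factor $\kappa$, a memoryless strategy given by one standard Riccati equation is within a factor $(\kappa+1)^2/(4\kappa)$ of the optimum. Our main result is that no polynomial-time method improves this guarantee by more than a universal constant unless $\mathrm{P}=\mathrm{NP}$: approximation within $c\kappa$ is NP-hard, even for the fixed horizon $N=25$, with the dimensions part of the input. On the same games an explicit strategy with two-step memory is within a constant factor of the team optimum. Analogous results hold for every fixed memory length. For one-step design rules that are continuous in the data, the factor $(\kappa+1)^2/(4\kappa)$ is exactly optimal, with no complexity assumption. The key technique is to turn the follower's stationarity conditions into ten rank conditions that encode satisfiability with a dimension-free gap.
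\end{abstract}

\section{Introduction}

Leader-follower games describe regulation, pricing and hierarchical control, where one player commits to a strategy and the other optimizes against it. In the linear-quadratic (LQ) case the solution is usually sought in terms of Riccati equations. Whether it can be found in this form depends on the information that the leader's strategy uses.

The dynamic theory goes back to the 1970s \cite{SC}. Under open-loop information the maximum principle applies, and the solution can be written with decoupled Riccati equations \cite{XZC}. The feedback solution is obtained by backward induction \cite{BO}. For stochastic LQ games it was recently identified with a time-consistent equilibrium of the leader's problem \cite{LMW}.

Under closed-loop information the leader can use past states to detect and punish deviations. Medanic \cite{Med} studied committed linear state feedback with a random initial state. Ba\c{s}ar and Selbuz \cite{BS} gave sufficient conditions under which linear strategies with one-step memory enforce the solution of a related team problem. Tolwinski \cite{Tol} constructed threat strategies, and affine incentives are treated in \cite{ZBC}. For a myopic follower, \cite{MBD} optimizes a nonconvex incentive cost locally by a gradient method. Li, Xu and Zhang \cite{LXZ}, the starting point of this paper, posed the problem of optimizing over all linear strategies with one-step memory. They proposed gains given by Riccati equations and showed in an example that these gains improve on the feedback solution.

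Hardness results are known for neighboring problems. These include bilevel programs with inequality constraints \cite{HJS}, Stackelberg games with combinatorial action sets \cite{BHHS}, and static output feedback with bounds on the gains \cite{BT}. It is also known that more memory helps a leader in games on finite graphs \cite{GSW}. The problem of \cite{LXZ} has no discrete choices and no inequality constraints. The whole state is observed and the follower's reply is unique. We know of no earlier lower bound on its approximability.

In this paper we determine, up to a constant factor, how far any efficient solution of that problem can go. Let $\kappa$ bound the disagreement between the weights of the two players, and put
\[
\alpha(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.
\]
The gains are independent of the initial state, and the cost is averaged or maximized over unit initial states. A classical inequality shows that the memoryless team feedback has ratio $\alpha(\kappa)$ to the optimum (Lemma \ref{l1}). We prove the following lower bounds.
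\begin{enumerate}
\item[1)] No one-step design rule that is continuous in the data has a ratio below $\alpha(\kappa)$, even with two states and $N=1$ (Theorem \ref{t1}). The same games show that the gains of \cite{LXZ} are not optimal in general.
\item[2)] For every fixed memory length $d\geq0$ there is $c_d>0$ such that the ratio $c_d\kappa$ is NP-hard to achieve, for the fixed horizon $N=12d+13$ and unrestricted dimensions. If $\kappa$ is not bounded, the ratio $2^{\mathcal L^{1-\varepsilon}}$ is NP-hard to achieve, where $\mathcal L$ is the input length (Theorem \ref{t4}).
\end{enumerate}
The hardness in 2) comes from the limit on memory. In all the games used, an explicit strategy with memory $d+1$ is within a constant factor, depending only on $d$, of the team optimum.

Section 2 states the problem and Section 3 contains the results and proofs. Section 4 gives a numerical example and Section 5 concludes.

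We write $X'$ for the transpose, $|x|$ for the Euclidean norm, and $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms. For symmetric matrices, $X\leq Y$ means that $Y-X$ is positive semi-definite.

\section{Problem Statement}

We use the model of \cite{LXZ}. The state $x_k\in\R^n$, the follower's input $u^f_k\in\R^{m_1}$ and the leader's input $u^l_k\in\R^{m_2}$ satisfy
\begin{equation}
x_{k+1}=Ax_k+B_1u^f_k+B_2u^l_k,\qquad 0\leq k\leq N, \label{sys}
\end{equation}
and the costs are
\begin{align}
J^f&=\sum_{k=0}^N[x_k'Qx_k+(u^f_k)'R_1u^f_k+(u^l_k)'R_2u^l_k]+x_{N+1}'P_{N+1}x_{N+1},\label{Jf}\\
J^l&=\sum_{k=0}^N[x_k'\bar Qx_k+(u^f_k)'\bar R_1u^f_k+(u^l_k)'\bar R_2u^l_k]+x_{N+1}'\bar P_{N+1}x_{N+1}.\label{Jl}
\end{align}
The state weights are positive semi-definite and the input weights are positive definite. We call the game \emph{$\kappa$-aligned} if
\begin{equation}
Q\leq\bar Q\leq\kappa Q,\qquad R_i\leq\bar R_i\leq\kappa R_i\ (i=1,2),\qquad P_{N+1}\leq\bar P_{N+1}\leq\kappa P_{N+1}.\label{align}
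\end{equation}
Rescaling $J^f$ does not change the follower's behavior. After such a rescaling, every game with positive definite weights is $\kappa$-aligned for some $\kappa\geq1$.

Let $\Gamma_d$ be the set of linear strategies with $d$-step memory,
\begin{equation}
u^l_k=\sum_{i=0}^{\min(d,k)}\bar K_{k,i}\,x_{k-i},\label{strat}
\end{equation}
with arbitrary real gains. The class studied in \cite{LXZ} is $\Gamma_1$.

For $\gamma\in\Gamma_d$, the cost $J^f$ is a strictly convex quadratic function of $(u^f_0,\dots,u^f_N)$. Hence the follower has a unique optimal input sequence, which is linear in $x_0$. In the variable $(x_k,\dots,x_{k-d})$ the follower solves a standard LQ problem, so this sequence is generated by a linear law with $d$-step memory. Requiring such a law, as in \cite{LXZ}, therefore changes nothing. We write the resulting cost of the leader as $x_0'\Pi(\gamma)x_0$.

\begin{problem}\label{p1}
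Let $\nu$ be the trace or the largest eigenvalue. Find $\gamma\in\Gamma_d$ that makes $\nu(\Pi(\gamma))$ as close as possible to
\[
V_d=\inf_{\gamma\in\Gamma_d}\nu(\Pi(\gamma)).
\]
We say that $\gamma$ has ratio $\alpha$ if $\nu(\Pi(\gamma))\leq\alpha V_d$.
\end{problem}

\begin{remark}
As in \cite{LXZ}, one set of gains serves all initial states. The trace is the expected cost when $\mathbb{E}x_0x_0'=I$, a criterion of the kind used in \cite{Med}. The largest eigenvalue is the worst cost over $|x_0|=1$. A strategy that is optimal for every $x_0$ minimizes both, and all our results hold for both. We make no claim about gains tuned to one known $x_0$.
\end{remark}

\section{Main Result}

We begin with the team problem, in which both inputs minimize $J^l$. With $B=[B_1\ B_2]$, $\bar R=\diag(\bar R_1,\bar R_2)$ and $Z_{N+1}=\bar P_{N+1}$, its solution is given by
\begin{equation}
K^*_k=-(\bar R+B'Z_{k+1}B)^{-1}B'Z_{k+1}A,\qquad Z_k=\bar Q+A'Z_{k+1}(A+BK^*_k).\label{ric}
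\end{equation}
Put $\Pi^*=Z_0$. Then $\Pi^*\leq\Pi(\gamma)$ for every $\gamma$, so $\nu(\Pi^*)\leq V_d$. Let $\gamma^*\in\Gamma_0$ be the \emph{team feedback} $u^l_k=[0\ I]K^*_kx_k$. The next lemma is an application of the Wielandt inequality \cite{HJ}.

\begin{lemma}\label{l1}
In a $\kappa$-aligned game, $\Pi(\gamma^*)\leq\alpha(\kappa)\Pi^*$. Hence $\gamma^*$ has ratio $\alpha(\kappa)$ for every $d$.
\end{lemma}

\begin{proof}
Let $\rho=(\kappa-1)/(\kappa+1)$, so that $\alpha(\kappa)=1/(1-\rho^2)$. Let $\langle\cdot,\cdot\rangle_f$ and $\langle\cdot,\cdot\rangle_l$ be the bilinear forms of $J^f$ and $J^l$ on sequences of states and inputs, and let $|\cdot|_l$ be the seminorm of the latter.

The trajectories from $x_0$ that obey $\gamma^*$ form an affine space. On it the team trajectory $z^*$ minimizes $J^l$, and the follower's choice $z$ minimizes $J^f$. Thus $y=z-z^*$ satisfies $\langle z^*,y\rangle_l=\langle z,y\rangle_f=0$. By \eqref{align}, the quadratic form $J^l-(1+\rho)J^f$ lies between $-\rho J^l$ and $\rho J^l$. Polarization gives
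\[
|y|_l^2=\langle z,y\rangle_l-(1+\rho)\langle z,y\rangle_f\leq\rho|z|_l|y|_l .
\]
Therefore $|z^*|_l^2=|z|_l^2-|y|_l^2\geq(1-\rho^2)|z|_l^2$.
\end{proof}

A Riccati recursion that inverts only positive definite matrices gives gains that are continuous in the data. Judged by its worst-case ratio, as design rules are in \cite{FLJ}, no such rule beats $\gamma^*$.

\begin{theorem}\label{t1}
Let $\kappa>1$, $\alpha<\alpha(\kappa)$, $N=1$, $n=m_1=2$ and $m_2=1$. For every continuous map from $\kappa$-aligned games to $\Gamma_1$, there is a game whose image $\gamma$ satisfies $\nu(\Pi(\gamma))>\alpha V_1$.
\end{theorem}

\begin{proof}
Keep $\rho$ as above, put $\bar\kappa=(\kappa+1)/2$, and let $\omega>0$. For $\vartheta\in[0,\pi]$ let $b=(\cos\vartheta,\sin\vartheta)'$ and $b_\perp=(-\sin\vartheta,\cos\vartheta)'$, and set
\begin{equation}
A=\omega bb',\quad B_1=\omega b_\perp b_\perp',\quad B_2=0,\quad Q=I,\quad \bar Q=\bar\kappa[I+\rho(bb_\perp'+b_\perp b')].\label{small}
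\end{equation}
All input weights are identities and the terminal weights are zero. The eigenvalues of $\bar Q$ are $1$ and $\kappa$, so the game is $\kappa$-aligned.

The games at $\vartheta=0$ and $\vartheta=\pi$ coincide, while $b_\perp$ changes sign. Hence the continuous scalar function $\bar K_{1,0}b_\perp$ vanishes at some $\vartheta$. In that game the leader's inputs do not depend on $u^f$, so the follower chooses $u^f=0$. Taking $x_0=b$ gives $\nu(\Pi(\gamma))\geq\bar\kappa\omega^2$.

In the same game consider the strategy
\begin{equation}
u^l_0=0,\qquad u^l_1=b'x_0+\rho(1+\omega^2)(\omega^{-1}b_\perp'x_1+\rho b'x_0).\label{good}
\end{equation}
Put $y=b_\perp'u^f_0=\omega^{-1}b_\perp'x_1$. The follower sets its other input components to zero and minimizes $(1+\omega^2)y^2+(u^l_1)^2$. The derivative vanishes at $y=-\rho b'x_0$, and then
\begin{equation}
J^l=x_0'\bar Qx_0+[1+\rho^2+\bar\kappa\omega^2(1-\rho^2)](b'x_0)^2.\label{goodcost}
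\end{equation}
Thus $V_1\leq\kappa+3+\bar\kappa\omega^2/\alpha(\kappa)$, and the claim follows for large $\omega$.
\end{proof}

\begin{remark}\label{r2}
When $B_2=0$, the formulas of \cite[Theorem 3]{LXZ} give zero gains. In \eqref{small} these cost $x_0'\bar Qx_0+\bar\kappa\omega^2(b'x_0)^2$. For large $\omega$ this exceeds \eqref{goodcost} whenever $b'x_0\neq0$, so those gains are not optimal in general. The leader's step in \cite{LXZ} holds the follower's Riccati matrices fixed, although they depend on the leader's gains.
\end{remark}

Theorem \ref{t1} rests on an ambiguity of sign, which a discontinuous algorithm can resolve. We now turn to arbitrary polynomial-time algorithms.

\subsection{The construction of the games}

By a \emph{formula} we mean a conjunction of clauses in which each clause has three literals on distinct variables and each variable occurs five times. We use two published results.
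\begin{enumerate}
\item[(F)] There are $\varepsilon_0>0$ and a polynomial-time map from instances of SAT to formulas with the following property. Satisfiable instances go to satisfiable formulas. Unsatisfiable instances go to \emph{far} formulas, in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses \cite[Proposition 2.1.2]{Fei}.
\item[(T)] For each finite generating set of $SL_3(\mathbb Z)$ there is $\varepsilon_1>0$ with the following property. In every orthogonal representation without nonzero fixed vectors, each vector $v$ is moved a distance at least $\varepsilon_1|v|$ by some generator. This is Kazhdan's property (T) \cite[Chapter 1]{BHV}.
\end{enumerate}

The first step compresses a formula into five equations in one unknown $M\times M$ matrix. Write $\|X\|_M=M^{-1/2}\|X\|_F$, also for rectangular $X$. Then $\|XYZ\|_M\leq\|X\|\,\|Y\|_M\|Z\|$. The use of (T) to control almost commuting matrices is borrowed from dimension expanders and quantum expanders \cite{LZ,Har}.

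\begin{lemma}\label{l2}
From a formula one can compute in polynomial time $M\times M$ integer matrices $L_1,\dots,L_4,\tau,\Lambda$, each of spectral norm at most $1$, such that the function
\[
\err(T)=\sum_{i=1}^4\|TL_i-L_iT\|_M+\|[\tau(T-\Lambda)]^3\|_M
\]
has the following properties.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $\err(T)=0$ for some $T$ with $\|T\|\leq1$.
\item[(b)] For each $\beta\geq1$ there is $\delta(\beta)>0$, independent of the formula, such that $\err(T)\geq\delta(\beta)$ whenever the formula is far and $\|T\|\leq\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the occurrences of variables $1,\dots,m$. Put $\epsilon_i=1$ if occurrence $i$ is a positive literal and $\epsilon_i=-1$ otherwise. Let $\sigma$ be a permutation that cycles the five occurrences of each variable, and $\tau_0$ one that cycles the three occurrences in each clause. We identify permutations with their matrices.

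Choose a prime between $m$ and $2m$, and let $D$ be the number of points of the projective plane over that prime field. Then $m^2<D\leq7m^2$. The group $SL_3(\mathbb Z)$ is generated by one elementary transvection and a cyclic permutation matrix. It acts doubly transitively on the plane. Let $O_1,O_2$ be the $D\times D$ permutation matrices of these two generators. The matrices that commute with both form the space $\mathcal C=\mathrm{span}\{I,\mathbf 1\mathbf 1'\}$, where $\mathbf 1$ is the all-ones vector. Applying (T) to the action by conjugation on $\mathcal C^\perp$ gives, for every $D\times D$ matrix $Z$,
\begin{equation}
\min_{Z_1\in\mathcal C}\|Z-Z_1\|_F^2\leq\varepsilon_1^{-2}\sum_{i=1}^2\|ZO_i-O_iZ\|_F^2.\label{gap}
\end{equation}

Let $D_0$ be the largest power of two not exceeding $D$, so that $D_0>D/2>m$. Take $m$ nonconstant rows of the Sylvester--Hadamard matrix of order $D_0$ and pad them with zeros. This gives orthogonal vectors $\chi_1,\dots,\chi_m\in\{0,\pm1\}^D$ with zero sum and $|\chi_i|^2=D_0$. Put $M=mD$ and
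\begin{gather*}
L_1=I_m\otimes O_1,\qquad L_2=I_m\otimes O_2,\qquad L_4=\sigma\otimes I_D,\\
\tau=\tau_0\otimes I_D,\qquad\Lambda=\diag(\epsilon_i)\otimes I_D.
\end{gather*}
Let $L_3$ be the diagonal matrix whose diagonal lists $\chi_1,\dots,\chi_m$ in order.

A matrix $T=\diag(t_i)\otimes I_D$ commutes with $L_1,L_2,L_3$ and satisfies
\begin{equation}
\|TL_4-L_4T\|_M^2=\frac1m\sum_i(t_i-t_{\sigma(i)})^2,\qquad
\|[\tau(T-\Lambda)]^3\|_M^2=\frac3m\sum_{\text{clauses }c}\ \prod_{i\in c}(t_i-\epsilon_i)^2.\label{diag}
\end{equation}
For (a), take a satisfying assignment, and let $t_i$ be $1$ or $-1$ according as the variable at occurrence $i$ is true or false.

For (b), put $\zeta=\err(T)$. Implied constants below depend only on $\beta$. Project each $D\times D$ block $T_{ij}$ of $T$ onto $\mathcal C$. This gives a matrix $\hat T$ with blocks $a_{ij}I+b_{ij}(\mathbf 1\mathbf 1'-I)$, where $a_{ij}=\tr(T_{ij})/D$. By \eqref{gap}, $\|T-\hat T\|_M=O(\zeta)$, and so $\|L_3\hat T-\hat TL_3\|_M=O(\zeta)$.

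Entry $(x,y)$ of block $(i,j)$ of this commutator is $(\chi_i(x)-\chi_j(y))\hat T_{ij}(x,y)$. The sum of $(\chi_i(x)-\chi_j(y))^2$ over all $(x,y)$ is $2DD_0$. The sum over $x=y$ is $0$ for $i=j$ and $2D_0\geq D$ for $i\neq j$. The sum over $x\neq y$ is thus at least $D(D-1)$. Hence
\[
\|L_3\hat T-\hat TL_3\|_F^2\geq D\sum_{i\neq j}a_{ij}^2+D(D-1)\sum_{i,j}b_{ij}^2=\|\hat T-\tilde T\|_F^2,
\]
where $\tilde T=\diag(t_i)\otimes I_D$ and $t_i=a_{ii}$. So $\|T-\tilde T\|_M=O(\zeta)$. Since $T$ and $\tilde T$ both have norm at most $\beta$, it follows that $\err(\tilde T)=O(\zeta)$. Both quantities in \eqref{diag} are therefore $O(\zeta^2)$ for these $t_i$.

Call a variable bad if two of its values $t_i$ differ by at least $1/2$. In that case $|t_i-t_{\sigma(i)}|\geq1/8$ at one of its occurrences. Call a clause $c$ bad if $\prod_{i\in c}|t_i-\epsilon_i|\geq1/8$. There are $O(\zeta^2m)$ bad variables and bad clauses.

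Declare a variable true if its value at its first occurrence is positive. A clause that is not bad has an occurrence $i$ with $|t_i-\epsilon_i|<1/2$. If the variable at $i$ is not bad, its first value is at distance less than $1$ from $\epsilon_i$, and the clause is satisfied. Each variable lies in five clauses, so only a fraction $O(\zeta^2)$ of the clauses is violated. For a far formula this fraction is at least $\varepsilon_0$, which proves (b).
\end{proof}

Next we build the game. Fix $d\geq0$ and put
\[
h=d+1,\quad r=(d+2)M,\quad m_2=M,\quad N=12h+1,\quad\lambda=26+d,\quad k_j=jh-1\ \ (1\leq j\leq10).
\]
Let $\mu\geq1$ be an integer depending only on $d$, to be chosen in Theorem \ref{t2}. We split a vector $w\in\R^r$ into blocks $w^{(0)}\in\R^{dM}$ and $w^{(1)},w^{(2)}\in\R^M$. Blocks of size $dM$ are absent when $d=0$.

The initial state will contain a vector $\xi=(a_0,\theta_0)\in\R^{dM}\times\R^r$, and the follower's input at time $k$ will contain a vector $w_k\in\R^r$. The leader would like the follower to satisfy
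\begin{equation}
\mu^{-1}w_0^{(0)}=a_0,\qquad w_{k_j}=(\theta_0^{(0)},f_j,g_j)\quad(1\leq j\leq10).\label{wish}
\end{equation}
Here $f_j$ and $g_j$ are defined by the following table, in which $p=w_{k_1}^{(2)}$, $q=w_{k_2}^{(2)}$, $s=w_{k_3}^{(2)}$ and $L_0=I$.
\begin{equation}
\renewcommand\arraystretch{1.35}
\begin{array}{c|c|c}
j&f_j&g_j\\\hline
1&\theta_0^{(1)}&p\\
2&\theta_0^{(2)}&q\\
3&\theta_0^{(2)}&s\\
4+i\ \ (0\leq i\leq4)&\theta_0^{(1)}+L_i\theta_0^{(2)}&p+L_iq\\
9&\theta_0^{(1)}+\tau(q-\Lambda\theta_0^{(2)})&\tau(p-\Lambda\theta_0^{(1)})+s\\
10&\theta_0^{(1)}+s&\tau(p-\Lambda\theta_0^{(1)})
\end{array}\label{table}
\end{equation}
Each row will become a rank condition. Expressing products by rank conditions is the classical construction of von Staudt; see \cite{KY} for a version with matrix unknowns.

Stack the differences between the two sides of \eqref{wish} into the residual
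\[
\ell=E\xi+\sum_{k=0}^NH_kw_k\in\R^{dM+10r}.
\]
This defines matrices $E,H_0,\dots,H_N$. Each has a bounded number of nonzero blocks of norm at most $1$. Their norms are therefore bounded by an absolute constant.

The state is $x=(a,\theta,z,\phi^0,\dots,\phi^{N-1},e^0,\dots,e^N)$, and the follower's input is $u^f=(v,w,t^0,\dots,t^N)$. The vectors $z,\phi^i,v$ lie in $\R^r$, and $e^i,t^i$ have the size of $\ell$. The dynamics are
\begin{equation}
\begin{aligned}
&a_{k+1}=0,\qquad\theta_{k+1}=0,&&z_{k+1}=w_k,\\
&\phi^0_{k+1}=2\lambda\theta_k+v_k,&&\phi^i_{k+1}=\phi^{i-1}_k\quad(i\geq1),\\
&e^0_{k+1}=E(a_k,\theta_k)+H_0w_k+t^0_k,\qquad&&e^i_{k+1}=e^{i-1}_k+H_iw_k+t^i_k\quad(i\geq1).
\end{aligned}\label{dyn}
\end{equation}
The costs are $J^f=J_0+J_1$ and $J^l=J_0+\kappa J_1$, where
\begin{equation}
J_0=\sum_{k=0}^N\big(|a_k|^2+|\theta_k|^2+|v_k|^2+|w_k|^2+|u^l_k|^2\big),\qquad
J_1=\sum_{k,i=0}^N|t^i_k|^2+|e^N_{N+1}|^2.\label{cost}
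\end{equation}
This is a time-invariant $\kappa$-aligned game of the form \eqref{sys}--\eqref{Jl}. It has $B_2=0$, so the leader acts only through the follower's cost. From \eqref{dyn},
\begin{equation}
\phi^{k-1}_k=2\lambda\theta_0+v_0\quad(1\leq k\leq N),\qquad e^N_{N+1}=\ell+\sum_{k=0}^Nt^k_k.\label{reg}
\end{equation}
In particular $|\ell|^2\leq(N+2)J_1$.

The registers have simple roles. The register $z$ displays $w_k$ for one step. The registers $\phi^i$ keep a reference for $\theta_0$, which the follower is able to erase at time $0$. The registers $e^i$ add up the residual, and the inputs $t^i$ let the follower alter what they record.

\subsection{Results of the follower}

The follower's reply has two properties that hold however large the leader's gains are.

\begin{lemma}\label{l3}
Let $\gamma\in\Gamma_d$, and let $\bar K^z_{k,i}$ be the $M\times r$ block of $\bar K_{k,i}$ that multiplies $z$.
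\begin{enumerate}
\item[(a)] For $k\in\{k_1,\dots,k_{10}\}$, the optimal reply satisfies
\begin{equation}
w_k=\sum_{i=0}^NH_i't^i_k-\sum_{i=0}^d(\bar K^z_{k+1+i,i})'u^l_{k+1+i}.\label{foc}
\end{equation}
\item[(b)] There is an $r$-dimensional subspace $\mathcal K\subset\R^{dM+r}$ such that, for $x_0=(\xi,0)$ with $\xi\in\mathcal K$, the optimal reply satisfies $\sum_k|w_k|^2\leq\beta^2|\xi|^2$. The constant $\beta\geq1$ depends only on $d$, and not on $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the optimal input sequence, add a vector $y$ to $w_k$ and add $-H_iy$ to $t^i_k$ for every $i$. The only state component that changes, at any time, is $z_{k+1}$. So $u^l_{k+1+i}$ changes by $\bar K^z_{k+1+i,i}y$ for $0\leq i\leq d$, and the other inputs of the leader are unchanged. Setting the first variation of $J^f$ to zero gives \eqref{foc}.

(b) The equations $\bar K_{k,k}x_0=0$ for $1\leq k\leq d$ impose at most $dM$ linear conditions on $\xi$. Let $\mathcal K$ be an $r$-dimensional space of solutions. For $\xi\in\mathcal K$ the follower may choose $v_0=-2\lambda\theta_0$, $t^0_0=-E\xi$ and all other inputs zero. Then $x_k=0$ and $u^l_k=0$ for all $k\geq1$, and
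\[
J^f=|\xi|^2+|u^l_0|^2+4\lambda^2|\theta_0|^2+|E\xi|^2.
\]
The first two terms are paid under every reply. So the optimal reply has $\sum_k|w_k|^2\leq(4\lambda^2+\|E\|^2)|\xi|^2$.
\end{proof}

The last sum in \eqref{foc} is a linear function of $x_0$ of rank at most $hM$. The next lemma converts such a rank bound into an approximate product.

\begin{lemma}\label{l4}
Let the $r\times r$ matrix
\[
\Omega=\begin{bmatrix}I_{dM}&0&0\\F_0&I_M&F\\G_0&G_1&G_2\end{bmatrix}
\]
satisfy $\|\Omega\|\leq b$. Suppose that $\|\Omega-\tilde\Omega\|_M\leq\zeta$ for some $\tilde\Omega$ of rank at most $hM$. Then $\|G_2-G_1F\|_M=O(\zeta)$, with a constant depending only on $b$.
\end{lemma}

\begin{proof}
Put $Z=G_2-G_1F$. Block elimination gives $\Theta_1\Omega\Theta_2=\diag(I_{hM},Z)$, where $\|\Theta_1\|$, $\|\Theta_2\|$ and $\|Z\|$ are bounded in terms of $b$. The $M$ smallest singular values of $\diag(I_{hM},Z)$ are the numbers $\min(1,\sigma_i)$, where the $\sigma_i$ are the singular values of $Z$. By the Eckart--Young theorem,
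\[
\|\Theta_1(\Omega-\tilde\Omega)\Theta_2\|_F^2\geq\sum_{i=1}^M\min(1,\sigma_i)^2\geq\frac{\|Z\|_F^2}{\max(1,\|Z\|^2)}.\qedhere
\]
\end{proof}

We can now show that, for a far formula, no strategy in $\Gamma_d$ brings the follower close to \eqref{wish}.

\begin{theorem}\label{t2}
There are an integer $\mu\geq1$ and a constant $\eta_0>0$, depending only on $d$, with the following property. If the formula is far, then for every $\kappa\geq1$ and every $\gamma\in\Gamma_d$ there are $r$ orthonormal initial states whose costs $J^l$ sum to at least $\kappa\eta_0^2M$.
\end{theorem}

\begin{proof}
Let the columns of $X=\left[\begin{smallmatrix}X_a\\X_\theta\end{smallmatrix}\right]$ be an orthonormal basis of $\mathcal K$. By the polar decomposition, we may choose the basis so that the $r\times r$ matrix $X_\theta$ is symmetric and positive semi-definite. Run the game from the $r$ corresponding initial states $(\xi,0)$. A bold letter denotes the matrix whose columns are the $r$ values of a vector under the optimal reply. By Lemma \ref{l3}(b), $\|\mathbf w_k\|\leq\beta$ for all $k$.

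Define $\eta\geq0$ by letting $\eta^2M$ be the sum of the $r$ values of $J_1$, and put $\zeta=\eta+1/\mu$. We write $Y\approx Z$ if $\|Y-Z\|_M=O(\zeta)$. All implied constants depend only on $d$. In particular they do not depend on $\mu$, $\kappa$, $\gamma$ or $M$.

\emph{Step 1: the basis is almost the standard basis of the $\theta$ coordinates.} Since $|\ell|^2\leq(N+2)J_1$, the equations \eqref{wish}, read as matrix equations, hold up to $\approx$. The first one gives $X_a\approx\mu^{-1}\mathbf w_0^{(0)}\approx0$. Also $0\leq X_\theta\leq I$ and $I-X_\theta^2=X_a'X_a$, so
\[
\|I-X_\theta\|_M\leq\|I-X_\theta^2\|_M\leq\|X_a\|_M.
\]
Thus $X_\theta\approx I$.

\emph{Step 2: ten rank conditions.} Let $\Omega_j$ be the $r\times r$ matrix obtained from $(\theta_0^{(0)},f_j,g_j)$ by substituting $I_r,\mathbf p,\mathbf q,\mathbf s$ for $\theta_0,p,q,s$. Its norm is bounded in terms of $d$. By \eqref{wish} and Step 1, $\Omega_j\approx\mathbf w_{k_j}$. In the matrix form of \eqref{foc}, the first sum is $\approx0$ and the second has rank at most $hM$. So each $\Omega_j$ is within $O(\zeta)$ of a matrix of rank at most $hM$.

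\emph{Step 3: extraction of $T$.} Split $\mathbf p=[p_0\ p_1\ p_2]$ into blocks of $dM$, $M$ and $M$ columns, and split $\mathbf q$ and $\mathbf s$ in the same way. The first block row of each $\Omega_j$ is $[I\ 0\ 0]$. For $j=1,2,3$ the lower right $2M\times2M$ corners are
\[
\begin{bmatrix}I&0\\p_1&p_2\end{bmatrix},\qquad
\begin{bmatrix}0&I\\q_1&q_2\end{bmatrix},\qquad
\begin{bmatrix}0&I\\s_1&s_2\end{bmatrix}.
\]
Apply Lemma \ref{l4}, exchanging the last two block columns when $j=2,3$. It gives $p_2\approx0$, $q_1\approx0$ and $s_1\approx0$. Replacing these three blocks by zero changes each $\Omega_j$ by $O(\zeta)$. The corners for $j=4+i$, $j=9$ and $j=10$ then become
\[
\begin{bmatrix}I&L_i\\p_1&L_iq_2\end{bmatrix},\qquad
\begin{bmatrix}I&\tau(q_2-\Lambda)\\\tau(p_1-\Lambda)&s_2\end{bmatrix},\qquad
\begin{bmatrix}I&s_2\\\tau(p_1-\Lambda)&0\end{bmatrix}.
\]
Put $T=p_1$ and $Y=\tau(T-\Lambda)$. All blocks have bounded spectral norm, so $\approx$ is preserved under their products. Lemma \ref{l4} gives in turn
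\[
q_2\approx T,\qquad L_iT\approx TL_i\ \ (1\leq i\leq4),\qquad s_2\approx Y^2,\qquad Y^3\approx Ys_2\approx0.
\]
Hence $\err(T)\leq C_1(\eta+1/\mu)$, where $C_1$ depends only on $d$.

Since $\|T\|\leq\beta$, Lemma \ref{l2}(b) gives $\err(T)\geq\delta(\beta)$. Put $\eta_0=\delta(\beta)/(2C_1)$ and fix an integer $\mu\geq1/\eta_0$. Then $\eta\geq\eta_0$, and the theorem follows from $J^l\geq\kappa J_1$.
\end{proof}

\begin{remark}
The gains in \eqref{strat} are unbounded, so \eqref{foc} alone gives no bound on $T$, and errors could grow without control in products. The bound comes from the follower's option to reset the state. The leader can block this option in at most $dM$ directions by recalling $x_0$. The first equation of \eqref{wish} forces these directions to lie close to the $a$ coordinates.
\end{remark}

\subsection{Results of the leader}

We now construct good strategies. Each consists of a nominal input and a term linear in the follower's deviation, as in the incentive schemes of \cite{BS,ZBC}. Put $C=1+2\max(\lambda,\mu)^2$.

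\begin{theorem}\label{t3}
In each of the following cases there is $\gamma\in\Gamma_{\hat d}$ such that $x_0'\Pi(\gamma)x_0\leq C|\xi|^2$ for all $x_0$ and all $\kappa\geq1$:
\begin{enumerate}
\item[(a)] $\hat d=d$ and the formula is satisfiable;
\item[(b)] $\hat d=d+1$ and the formula is arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I_j=\{jh,\dots,jh+\hat d\}$. At these times the leader can read $z_{jh}=w_{k_j}$. We first find $r\times r$ matrices $W_1,\dots,W_{10}$ and $M\times r$ matrices $U_h,\dots,U_{11h}$ such that the vectors $w_{k_j}=W_j\theta_0$ solve the last ten equations of \eqref{wish}, and
\begin{equation}
\|W_j\|\leq8,\qquad\|U_k\|\leq1,\qquad W_j\sum_{k\in I_j}U_k'U_k=W_j.\label{factor}
\end{equation}

In case (a), take $T$ from Lemma \ref{l2}(a) and put $Y=\tau(T-\Lambda)$. Define $W_j\theta_0=(\theta_0^{(0)},f_j,g_j)$ by substituting
\[
p=T\theta_0^{(1)},\qquad q=T\theta_0^{(2)},\qquad s=Y^2\theta_0^{(2)}
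\]
in \eqref{table}. Each $W_j$ is the direct sum of $I_{dM}$ and a $2\times2$ block matrix whose blocks have norm at most $4$. So $\|W_j\|\leq8$. Since $T$ commutes with the $L_i$ and $Y^3=0$, we have $g_3=Y^2f_3$, $g_9=Yf_9$, $g_{10}=Yf_{10}$, and $g_j=Tf_j$ for the other $j$. Thus $W_j$ has rank at most $hM$. The sets $I_j$ are disjoint and have $h$ elements each. Choose $hM$ orthonormal rows whose span contains the rows of $W_j$, and divide them among the $U_k$ with $k\in I_j$. Put $U_{11h}=0$. Then \eqref{factor} holds.

In case (b), define $W_j$ by substituting $p=q=s=0$. Let $U_k$ run cyclically through the $d+2$ blocks of $M$ rows of $I_r$. Each $I_j$ consists of $d+2$ consecutive times, so $\sum_{k\in I_j}U_k'U_k=I$. Again \eqref{factor} holds.

In both cases $\lambda^2\geq640+10h+1$, so we may define
\[
\Psi=\Big(\lambda^2I-\sum_{j=1}^{10}W_j'W_j-\sum_{k=h}^{11h}U_k'U_k\Big)^{1/2}.
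\]
Put $\psi=(2\lambda\theta_0+v_0)/\lambda$ and $y_j=w_{k_j}-W_j\psi$. By \eqref{reg}, the leader can read $\psi$ from $x_k$ for $1\leq k\leq N$. The strategy is $u^l_0=0$ and
\begin{equation}
\begin{aligned}
(u^l_1,\dots,u^l_d)&=2\mu a_0-w_0^{(0)},\\
u^l_k&=U_k\Big(\psi-\sum_{j:\,k\in I_j}W_j'y_j\Big),\qquad h\leq k\leq11h,\\
(u^l_{11h+1},\dots,u^l_N)&=\Psi\psi .
\end{aligned}\label{leader}
\end{equation}
The first line uses only $x_0$ and $x_1$. The last line has $N-11h=d+2$ blocks, as required. So the strategy belongs to $\Gamma_{\hat d}$.

Expand $\sum_j|w_{k_j}|^2+\sum_{k\geq h}|u^l_k|^2$ in terms of $\psi$ and the $y_j$. The cross terms cancel by \eqref{factor}, and what remains is
\[
\lambda^2|\psi|^2+\sum_j|y_j|^2+\sum_{k=h}^{11h}\Big|U_k\sum_{j:\,k\in I_j}W_j'y_j\Big|^2 .
\]
Moreover,
\begin{align*}
|v_0|^2+\lambda^2|\psi|^2&=2\lambda^2|\theta_0|^2+2|v_0+\lambda\theta_0|^2,\\
|w_0^{(0)}|^2+\sum_{k=1}^d|u^l_k|^2&=2\mu^2|a_0|^2+2|w_0^{(0)}-\mu a_0|^2 .
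\end{align*}
Therefore every reply satisfies
\[
J^f\geq J_0\geq|\xi|^2+2\lambda^2|\theta_0|^2+2\mu^2|a_0|^2 .
\]
Take $v_0=-\lambda\theta_0$, $w_0^{(0)}=\mu a_0$, $w_{k_j}=W_j\theta_0$ and all other inputs zero. Then $\psi=\theta_0$, $y_j=0$ and $\ell=0$. So $J_1=0$ and both inequalities are equalities. This reply is thus the unique optimal one, and under it $J^l=J_0\leq C|\xi|^2$.
\end{proof}

\subsection{The determination of the approximation threshold}

In the next theorem, games and computed gains are rational and are written in binary. An algorithm \emph{achieves ratio $\alpha$} if it always returns a strategy in $\Gamma_d$ of ratio $\alpha$, or always returns a number in $[V_d,\alpha V_d]$.

\begin{theorem}\label{t4}
For every $d\geq0$ there is $c_d>0$ such that the following statements hold for games with horizon $N=12d+13$ and arbitrary dimensions.
\begin{enumerate}
\item[(a)] Fix an integer $\kappa\geq1$. On $\kappa$-aligned games, the team feedback has ratio $\alpha(\kappa)\leq\kappa$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves ratio $c_d\kappa$ on these games.
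\item[(b)] Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves ratio $2^{\mathcal L^{1-\varepsilon}}$ on all games, where $\mathcal L$ is the input length.
\item[(c)] Every $\kappa$-aligned game has $V_d\leq\alpha(\kappa)V_{d+1}$, and some $\kappa$-aligned game has $V_d\geq c_d\kappa V_{d+1}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in (a) and (c) follow from Lemma \ref{l1}. For the lower bounds use the game \eqref{dyn}--\eqref{cost}. It is computed in polynomial time from the formula and $\kappa$.

Every trajectory has $J^l\geq|\xi|^2$. Together with Theorem \ref{t3}(b), this gives
\[
|\xi|^2\leq x_0'\Pi^*x_0\leq C|\xi|^2 .
\]
Hence $\nu(\Pi^*)\geq1$, $\tr\Pi^*\leq2hCM$ and $\|\Pi^*\|\leq C$. The strategies of Theorem \ref{t3} satisfy $\Pi(\gamma)\leq C\Pi^*$. For a far formula, Theorem \ref{t2} gives $\tr\Pi(\gamma)\geq\kappa\eta_0^2M$ and $\|\Pi(\gamma)\|\geq\kappa\eta_0^2/(d+2)$ for all $\gamma\in\Gamma_d$. Put $c=\eta_0^2/(2hC)$. For both choices of $\nu$ we obtain
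\begin{equation}
\begin{aligned}
V_d&\leq C\,\nu(\Pi^*)&&\text{if the formula is satisfiable},\\
V_d&\geq c\kappa\,\nu(\Pi^*)&&\text{if the formula is far},\\
V_{d+1}&\leq C\,\nu(\Pi^*)&&\text{for every formula}.
\end{aligned}\label{three}
\end{equation}
Let $c_d=c/(2C)$. Far formulas exist by (F), so the last two lines prove (c).

Suppose that an algorithm achieves ratio $c_d\kappa$. The value of its output is at most $\frac12c\kappa\,\nu(\Pi^*)$ for a satisfiable formula, and at least $c\kappa\,\nu(\Pi^*)$ for a far one. The matrix $\Pi^*$ is computed exactly from \eqref{ric}. For given gains, $\Pi(\gamma)$ is computed exactly by solving the follower's linear stationarity equations. Traces, and largest eigenvalues to one percent, are also computable in polynomial time. So the two cases can be told apart in polynomial time, and (F) gives $\mathrm P=\mathrm{NP}$. This proves (a).

For (b), let $\mathcal L_0$ be the length of the game when $\kappa=1$. Fix an integer $j>1/\varepsilon$ and take $\log_2\kappa=\mathcal L_0^{\,j}$. Then $\mathcal L=O(\mathcal L_0^{\,j+1})$ is polynomial in the size of the formula, and $\mathcal L^{1-\varepsilon}=o(\log_2\kappa)$. Thus $2^{\mathcal L^{1-\varepsilon}}\leq c_d\kappa$ for all large formulas, and the preceding argument applies.
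\end{proof}

\begin{remark}
The case $d=1$, $N=25$ is the problem of \cite{LXZ}. Unless $\mathrm P=\mathrm{NP}$, no system of Riccati equations that can be evaluated in polynomial time solves it, or even has a worst-case ratio $o(\kappa)$. The case $d=0$ gives the same conclusion for committed linear state feedback. In that case, part (c) shows that the largest factor by which one-step memory can improve on committed state feedback is of order $\kappa$.
\end{remark}

\section{Simulation}

We illustrate Theorem \ref{t1} with the game \eqref{small} for $\kappa=9$, $\omega=10$ and $\vartheta=0$. Thus $N=1$, $B_2=0$, $Q=I$ and
\[
A=\begin{bmatrix}10&0\\0&0\end{bmatrix},\qquad
B_1=\begin{bmatrix}0&0\\0&10\end{bmatrix},\qquad
\bar Q=\begin{bmatrix}5&4\\4&5\end{bmatrix}.
\]
The feedback Stackelberg solution, the team feedback and the gains of \cite{LXZ} all give $u^l=0$. The strategy \eqref{good} is $u^l_0=0$ and $u^l_1=[0\ \ 8.08]x_1+[65.64\ \ 0]x_0$. Table 1 lists the costs for $x_0=(1,0)'$, obtained from closed-form expressions.

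\begin{center}
\textbf{Table 1}\quad costs in the two-state example\\[5pt]
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
&$b_\perp'u^f_0$&$J^l$&$J^f$\\\hline
zero gains&$0$&$505$&$101$\\\hline
one-step memory \eqref{good}&$-0.8$&$186.64$&$166.64$\\\hline
team optimum (costs rounded)&$-400/501$&$185.64$&$165.38$\\\hline
\end{tabular}
\end{center}

One-step memory lowers the leader's cost by a factor of about $2.71$. By Lemma \ref{l1}, no strategy can improve on the team feedback by more than $\alpha(9)=25/9\approx2.78$.

\section{Conclusion}

We have studied linear closed-loop Stackelberg strategies with a fixed memory length and gains independent of the initial state. On $\kappa$-aligned games, the best ratio achievable in polynomial time is of order $\kappa$ unless $\mathrm P=\mathrm{NP}$, and the memoryless team feedback attains this order. Among continuous one-step design rules the best ratio is exactly $(\kappa+1)^2/(4\kappa)$. We have not optimized the constant $c_d$, and we do not know the exact threshold for polynomial-time algorithms. The hardness proof uses growing state and input dimensions, so it does not cover games of fixed dimension.

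\end{document}
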